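# On the Oracle Cost of Optimal Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasrati and Ben-David showed that optimal online learning can be uncomputable, even for decidable hypothesis classes. We determine how far this can be strengthened by counting the oracle queries that a learner needs in one run. For effectively enumerable classes of Littlestone dimension $d$, optimal learning needs $2^{d\pm O(\log d)}$ queries in the worst case, however long the run. Our main result is a sharp threshold at twice the optimal mistake bound: guaranteeing $\alpha d$ mistakes takes $2^{\Theta(d)}$ queries for every fixed $1\le\alpha<2$, but only $\Theta(d)$ for every fixed $\alpha>2$. For anytime optimal learning no bounded number suffices, and the worst-case cost of $T$ rounds is $\Theta(\log T)$. The upper bounds use the halting problem as oracle. The lower bounds hold for decidable classes and against every oracle.

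## 1 Introduction

A class of Littlestone dimension $d$ can be learned online with $d$ mistakes, and no fewer (Littlestone, 1988). Hasrati and Ben-David (2023) asked whether a Turing machine can attain this bound. They constructed a decidable class with no computable optimal learner. They also introduced anytime optimal (a-optimal) learning, in which the learner must remain optimal after every history, and separated it computationally from optimal learning.

These results say that a learner may have to consult an oracle at least once. In the other direction, the Standard Optimal Algorithm can be run with about one query to the halting problem per round. We determine where the truth lies between these bounds.

| Requirement | Worst-case queries in $T$ rounds | Section |
|---|---|---|
| a-optimal, for fixed $d\ge2$ | $\Theta(\log T)$ | 4 |
| optimal | $2^{d\pm O(\log d)}$ | 5 |
| $\alpha d$ mistakes, for fixed $1\le\alpha<2$ | $2^{\Theta(d)}$ | 6.1 |
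| $\alpha d$ mistakes, for fixed $\alpha>2$ | $\Theta(d)$ | 6.2 |

In the last three rows the worst case is also taken over $T$.

Our main contribution is the exponential lower bound for every $\alpha<2$. It applies even though the learner knows the class and may use an oracle built for it. The last row shows that the constant 2 cannot be improved. As a by-product, we show that the significant-input criterion of Hasrati and Ben-David, although necessary for computable optimal learning, is not sufficient (Section 5.4).

The closest subsequent work concerns learners that call a consistency or ERM oracle. The algorithms of Assos et al. (2023) and Kozachinskiy and Steifer (2024) give every effectively enumerable class a computable learner with $2^{O(d)}$ mistakes. Kozachinskiy and Steifer, and Attias et al. (2025), also prove lower bounds, but these concern an unknown class accessed through a prescribed oracle. Delle Rose et al. (2024) study whether computable learners exist for more general classes. Counting queries to a noncomputable oracle is classical in recursion theory (Beigel et al., 1993) and in inductive inference (Gasarch and Pleszkoch, 1989). We know of no earlier bounds of this kind for optimal mistake-bounded learning.

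Sections 2 and 3 fix notation and define the model. Sections 4, 5 and 6 treat a-optimal, optimal and approximately optimal learning in turn.

## 2 General Background

### 2.1 Online Learning

A *sample* $S=((x_t,y_t))_{t=1}^T$ is a sequence of instances with binary labels, and $S_t$ is its prefix of length $t$. For a class $\mathcal H$, the *version space* $\mathcal H_S$ consists of the hypotheses consistent with $S$. The sample is *realizable* if $\mathcal H_S\neq\emptyset$. We write $\mathcal H^{(x,y)}=\{h\in\mathcal H:h(x)=y\}$.

A learner $A$ predicts $A(S_{t-1},x_t)$ in round $t$. Its *mistake bound* is the supremum of its number of mistakes over realizable samples.

A complete binary tree of instances is *shattered* if each root-to-leaf path spells a realizable sample. The largest depth of such a tree is $\operatorname{Ldim}\mathcal H$, with $\operatorname{Ldim}\emptyset=-1$. By Littlestone's theorem, this is the optimal mistake bound of a nonempty class.

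We will bound dimensions by exhibiting learners, which need not be computable. In doing so we assume that no instance is repeated, since repeats can be answered from memory and ignored. We also use the following immediate fact:

$$\operatorname{Ldim}V\le k\quad\Longrightarrow\quad \min_{y}\operatorname{Ldim}V^{(x,y)}<k\ \text{ for every }x\qquad(k\ge0).\tag{1}$$

A learner is *a-optimal* if, after every realizable $S$, it can be forced to make at most $\operatorname{Ldim}\mathcal H_S$ further mistakes. This holds whenever each mistake lowers the dimension of the version space.

Logarithms written $\log$ are binary, and $\binom D{\le r}=\sum_{i\le r}\binom Di$.

### 2.2 Computability

Let $(\varphi_e)$ be a standard numbering of the partial computable functions, and let $K$ be the halting problem. One query to $K$ decides any semidecidable statement. We identify domains with $\mathbb N$ by computable codings, padding with instances labeled 0 when necessary.

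A nonempty class is *recursively enumerably representable* (RER) if it has a uniformly computable enumeration $(h_i)$. It is *decidably representable* (DR) if its members have finite supports and one can decide whether a given finite set is one of these supports. Every nonempty DR class is RER. For an RER class, the statement $\operatorname{Ldim}\mathcal H_S\ge k$ is semidecidable, uniformly in $S$ and $k$.

## 3 Setup and definitions

**Definition 1 (oracle learner).** An *oracle learner* for $\mathcal H$ is an oracle Turing machine $A$, together with an oracle $Z\subseteq\mathbb N$, that outputs a bit on $(S,x)$ for every realizable $S$ and every $x$. Its *query count* on $S$ is the number of distinct questions put to $Z$ in the computations $A(S_{t-1},x_t)$, $t\le|S|$. It is a *$q$-query learner* if this count is at most $q$ on every realizable sample.

The 0-query learners are the computable online learners of Hasrati and Ben-David. Repeated questions are free, so a learner can replay its history. We may therefore describe learners as keeping a state.

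**Definition 2 (oracle cost).** Let $M_q(\mathcal H)$ be the least mistake bound of a $q$-query learner for $\mathcal H$, over all oracles. Let $Q(d,M)$ be the least $q$ such that every RER class of dimension at most $d$ has a $q$-query learner with oracle $K$ and mistake bound at most $M$.

Two devices will recur.

The *test at level $k$* for a class $V$ and an instance $x$ asks $K$ whether $\operatorname{Ldim}V^{(x,1)}\ge k$, and predicts 1 exactly when the answer is yes. If $\operatorname{Ldim}V\le k$ and the label $y$ contradicts this prediction, then $\operatorname{Ldim}V^{(x,y)}<k$ by (1).

For a machine index $a$ and $\omega\in\{0,1\}^q$, let $A_{a,\omega}$ simulate machine $a$ round by round, answering its $j$th distinct question by $\omega_j$. It diverges if more than $q$ questions are asked. This is a partial computable procedure. Every run of machine $a$ with at most $q$ queries, whatever the oracle, is reproduced by some $\omega$.

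## 4 Anytime optimal learning

We first give one algorithm that yields the upper bounds for both a-optimal and optimal learning (Section 4.1). We then show that its dependence on $T$ in the a-optimal case is unavoidable (Section 4.2).

### 4.1 Learning with witnesses

Let $\operatorname{Ldim}V=k\ge0$. A *witness* in $V$ is a tuple $G$ of $2^k$ hypotheses from $V$ that shatter a tree of depth $k$.

Suppose that $G$ is *unanimous* at $x$, meaning that all its members take the same value $r$ there. Then $\operatorname{Ldim}V^{(x,1-r)}<k$ by (1), so $r$ is a safe prediction that needs no query. In the terminology of Frances and Litman (1998), $G$ certifies that $x$ is significant. It also follows that any two witnesses unanimous at $x$ agree there.

For a nonempty sequence $X$ of at most $B$ instances, put $f_G(X)=0$ if $G$ is unanimous at each entry of $X$, and $f_G(X)=1$ otherwise. Define
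$$\mathcal F_B(V)=\{f_G: G\text{ is a witness in }V\}.$$

**Lemma 3 (dimension of the witness class).** $\operatorname{Ldim}\mathcal F_B(V)=O\big((k+1)2^k(k+1+\log B)\big)$.

*Proof.* We use the expert argument of Ben-David et al. (2009), in the manner of the closure bounds of Ghazi et al. (2021). Suppose that $\mathcal F_B(V)$ shatters a tree of depth $n$. Each path presents at most $nB$ instances.

For every set of at most $k$ positions in $[nB]$, define an expert as follows. It runs an optimal learner for $V$, flips the predictions at those positions, and feeds its own outputs back as labels. There are at most $(nB+1)^k$ experts. Along any path, each $h\in V$ is reproduced by one of them.

A tuple of $2^k$ experts determines one path of the tree: at a node $X$, take the 0-edge exactly when the experts are unanimous at each entry of $X$. Every path is realized by some $f_G$, so every path arises in this way. Hence $2^n\le(nB+1)^{k2^k}$, which gives the bound. ∎

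We now define a learner $W_B$ for an RER class $\mathcal H$ of dimension $d\ge1$. Its state consists of:

- a subsequence $S'$ of the history, initially empty, and the class $V=\mathcal H_{S'}$;
- the numbers $k=\operatorname{Ldim}V$ and $n=\operatorname{Ldim}\mathcal F_B(V)$;
- a finite list $\mathcal W$ of witnesses in $V$ with $\operatorname{Ldim}\{f_G:G\in\mathcal W\}=n$.

On receiving $x$, let $X$ consist of the last $B$ instances since the most recent update, including $x$, or all of them if there are fewer. Let $V'$ be the subclass of $V$ consistent with the labels of the earlier entries of $X$.

1. If some $G\in\mathcal W$ has $f_G(X)=0$, predict the value of $G$ at $x$.
2. Otherwise, use the test at level $k$ for $V'$ and $x$.

After any mistake, and after any round of type 2, *update*: append the labeled entries of $X$ to $S'$ and recompute the state.

**Lemma 4 (cost of the witness learner).** Every mistake of $W_B$ lowers $k$. On any realizable sample, $W_B$ needs $O\big(d2^d(d+\log B)\big)$ queries to $K$.

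*Proof.* The first assertion follows from (1) in both types of round.

An update that leaves $k$ unchanged must therefore follow a round of type 2. In that round, $\mathcal F_B(V)^{(X,1)}$ contains $f_G$ for every $G\in\mathcal W$, so it has dimension $n$. Every witness in the updated class is unanimous throughout $X$. The updated witness class thus lies in $\mathcal F_B(V)^{(X,0)}$, and $n$ decreases by (1).

Given $k$, the witnesses can be enumerated. Lower bounds on $n$ are therefore semidecidable, and once $n$ is known, $\mathcal W$ can be found without queries.

At each update, recompute $k$ by counting downward with queries. Recompute $n$ by counting downward if $k$ is unchanged, and upward from 0 otherwise. The total cost incurred at a fixed value of $k$ is at most a constant times the bound in Lemma 3. Summing over $k\le d$ finishes the proof. ∎

**Theorem 5.** Every RER class of dimension $d\ge1$ has an a-optimal learner that makes $O(d^22^d\log T)$ queries to $K$ on realizable samples of length $T\ge2$.

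*Proof.* During the first $B$ rounds of $W_B$, the sequence $X$ contains every instance since the last update. Hence $V'$ is the true version space.

We claim that $\operatorname{Ldim}V'=k$. This is clear immediately after an update. Otherwise, all rounds since the update were correctly predicted rounds of type 1. The witness $G$ used in the previous round is unanimous at all their instances. At each of them it agrees with the witness that supplied the correct prediction. So $G$ lies in $V'$, proving the claim. By Lemma 4, each mistake in these rounds lowers the dimension of the true version space.

Now use epochs of lengths $B_j=2^{2^j}$ for $j\ge0$. In epoch $j$, run $W_{B_j}$ with $S'$ initialized to the entire history. The resulting learner is a-optimal. Epoch $j$ costs $O(d2^d(d+2^j))$ queries, and it is reached within $T$ rounds only if $2^j\le2\log T$. ∎

### 4.2 Unbounded gap between optimal and a-optimal learning

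The next theorem strengthens the separation in Section 4.2 of Hasrati and Ben-David (2023). Enumerating the possible oracle answers is a standard method in the theory of bounded queries.

**Theorem 6.** There is a DR class of dimension 2 that has a computable optimal learner and the following property. For every $T\ge5$, every a-optimal oracle learner makes at least $\lfloor\log(T-3)\rfloor$ queries on some realizable sample of length at most $T$.

*Proof.* For each pair $\gamma=(a,q)$, take distinct instances $p_\gamma$, $p_{\gamma,i}$ and $p_{\gamma,i,s}$. For $\omega\in\{0,1\}^q$, run $A_{a,\omega}$ on
$$(p_\gamma,1),\ (p_{\gamma,1},0),\ (p_{\gamma,2},0),\ \dots$$
Let $t_\omega$ be the first $i$, if any, at which it predicts 1 on $p_{\gamma,i}$. Let $E_\gamma$ contain $t_\omega$ and $t_\omega+1$ for every $\omega$ for which $t_\omega$ is defined.

Let $n_\gamma$ be the least integer that is at least 2 and lies outside $E_\gamma$. Then $n_\gamma\le2^{q+1}+2$. The pairs $(\gamma,i)$ with $1\le i\le n_\gamma$ can be enumerated, because the condition $i\le n_\gamma$ says that $\{2,\dots,i-1\}\subseteq E_\gamma$. If $(\gamma,i)$ first appears at step $s$, put into $\mathcal H$ the hypothesis with support $\{p_\gamma,p_{\gamma,i},p_{\gamma,i,s}\}$. Recording $s$ makes the class DR.

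A computable learner predicts 0 except on known positive instances, until a positive instance other than a point $p_\gamma$ identifies the target. It makes at most two mistakes. Each $p_\gamma$ has at least two hypotheses on either side, so $\operatorname{Ldim}\mathcal H=2$.

Suppose that machine $a$ is a-optimal with some oracle, and consider the realizable sample
$$(p_\gamma,1),\ (p_{\gamma,1},0),\dots,(p_{\gamma,n_\gamma-1},0),\ (p_{\gamma,n_\gamma},1).$$
At $p_{\gamma,i}$ with $i\le n_\gamma-2$, the version space and its 0-side both have dimension 1, so the learner predicts 0. At the last instance the version space is a singleton, so it predicts 1.

If this run used at most $q$ queries, some $t_\omega$ would equal $n_\gamma-1$ or $n_\gamma$. Then $n_\gamma\in E_\gamma$, a contradiction. The sample has length at most $2^{q+1}+3$, so it remains to take $q=\lfloor\log(T-3)\rfloor-1$. ∎

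## 5 Optimal learning

For ordinary optimality, the dependence on $T$ disappears (Section 5.1). We then introduce a construction that exhausts a learner's queries (Section 5.2) and use it to prove a nearly matching lower bound (Section 5.3).

### 5.1 Boundedly many queries suffice

**Theorem 7.** Every RER class of dimension $d\ge1$ has an optimal learner that makes $O(d^22^d)$ queries to $K$ on every realizable sample.

*Proof.* Apply Lemma 4 to $W_1$. The number $k$ starts at $d$, stays nonnegative, and decreases at every mistake. ∎

### 5.2 Masking a class

A *$c$-marked class* is an RER class $V=(h_i)$ with a computable assignment of sets $R(i)\subseteq[N]$, each of size at most $c$. We call $R(i)$ the *marks* of $i$. Put
$$V[\ell]=\{h_i:\ell\notin R(i)\},\qquad \operatorname{Ldim}^-V=\max_{\ell\in[N]}\operatorname{Ldim}V[\ell].$$
Our construction turns the gap between $\operatorname{Ldim}V$ and $\operatorname{Ldim}^-V$ into extra mistakes for learners that make somewhat fewer than $N$ queries.

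Let $b(e)=1-\varphi_e(e)$ when $\varphi_e(e)\in\{0,1\}$, and leave $b(e)$ undefined otherwise. For $s\ge0$, let $Y$ be the set of vectors in $\{0,1\}^N$ with at most $s$ ones.

The domain of $\operatorname{Mask}_s(V)$ has two disjoint parts:

- a *block* $\{(\ell,e):e\in\mathbb N\}$ for each $\ell\in[N]$;
- a *copy* $\{(y,x):x\text{ in the domain of }V\}$ for each $y\in Y$.

A hypothesis is indexed by $(y,i,E)$, where $y\in Y$ and $E$ is a partial function from $R(i)$ to $\mathbb N$ satisfying $b(E(\ell))=y_\ell$ on its domain. It has marks $R(i)$ and takes the following values.

- It equals $h_i$ on copy $y$, and 0 on all other copies.
- On a block $\ell\notin R(i)$, it is constantly $y_\ell$.
- On a block $\ell\in R(i)$, it is constantly $1-y_\ell$, except that it equals $y_\ell$ at $(\ell,E(\ell))$ if $E(\ell)$ is defined.

The indices can be enumerated, so this is again a $c$-marked class.

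**Lemma 8 (masking).** Let $V$ be $c$-marked and let $V^*=\operatorname{Mask}_s(V)$. Then:

1. $M_q(V^*)\ge s+M_q(V)$ whenever $q+s\le N$;
2. $\operatorname{Ldim}^-V^*\le s+\operatorname{Ldim}^-V+3c+1$;
3. $\operatorname{Ldim}V^*\le\max\{\operatorname{Ldim}V,\ s+\operatorname{Ldim}^-V\}+5c+2$.

*Proof.* **Part 1.** Fix a $q$-query learner. The adversary presents one instance from each of the blocks $1,2,\dots$, stopping once there have been $s$ mistakes.

Suppose that the current history is realizable and block $\ell$ is next. Set $g(e)=0$ if the learner would predict 0 on $(\ell,e)$ without asking a new question, and $g(e)=1$ otherwise. The function $g$ is total and computable: simulate the learner using the finitely many answers already received, until it halts or asks a new question.

Let $e_\ell$ be an index of $g$. Present $(\ell,e_\ell)$ with label $b(e_\ell)=1-g(e_\ell)$. If the label is 1, the learner errs. If it is 0, the learner errs or asks a new question.

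Let $y$ list the labels so far, padded with zeros. Each label 1 caused a mistake, so $y\in Y$. For every $i$, the history is consistent with the hypothesis $(y,i,E)$, where $E(\ell)=e_\ell$ for the visited blocks $\ell\in R(i)$. In particular, the history stays realizable.

At most $q$ rounds ask new questions, so there are $s$ mistakes within $q+s$ rounds. From then on, the learner restricted to copy $y$ is a $q$-query learner for all of $V$. This proves part 1.

For the remaining parts, fix a target $(y,i,E)$. Let $u_\ell$ be its *usual value* on block $\ell$, so that $u$ differs from $y$ exactly on $R(i)$. At most $c$ instances are exceptions to these usual values.

On the copies, our learners predict 0 until their first mistake there, which reveals $y$. They then run an optimal learner for a suitable subclass of $V$ on copy $y$, and keep predicting 0 on the others.

On the blocks, the *repeat rule with default $z$* predicts the last label seen in the same block since the rule was started, or $z_\ell$ if there is none. It makes at most $\operatorname{dist}(z,u)+2c$ mistakes, where $\operatorname{dist}$ is Hamming distance. This is at most $s+3c$ for $z=0$, and at most $3c$ for $z=y$.

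**Part 2.** To learn $V^*[\ell]$, use the repeat rule with default 0 on the blocks and the subclass $V[\ell]$ on the copy.

**Part 3.** Let $\hat b$ be any total binary extension of $b$. In a block where no mistake has occurred, predict $\hat b(e)$ on $(\ell,e)$. Exceptional instances carry the label $b(e)$, so the first mistake in a block reveals $u_\ell$. Predict $u_\ell$ in that block afterwards.

Continue until either $y$ is revealed or $c+1$ usual values are revealed. This stage costs at most $2c+1$ mistakes on blocks.

- If $y$ is revealed first, switch to the repeat rule with default $y$, and use $V$ on the copy.
- Otherwise, switch to the repeat rule with default 0. If $y$ is later revealed, one of the $c+1$ known usual values satisfies $u_\ell=y_\ell$. This certifies that $\ell\notin R(i)$, so use $V[\ell]$ on the copy.

The total is at most $(2c+1)+1+3c+\max\{\operatorname{Ldim}V,\ s+\operatorname{Ldim}^-V\}$. ∎

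### 5.3 Exponentially many queries are necessary

**Theorem 9.** For integers $0\le\sigma\le d-19$, there is a DR class of dimension at most $d$ for which every oracle learner with mistake bound at most $d+\sigma$ makes more than
$$\frac{2^{d-9}}{\binom{d-9}{\le 2\sigma+18}}-\sigma-10$$
queries on some realizable sample.

*Proof.* Put $D=d-9$ and $s=\sigma+10$. Let $V=\{0,1\}^D$ be the class of all labelings of $D$ instances, so that $M_q(V)=D$ for every $q$.

Greedily choose $N\ge2^D/\binom D{\le2s-2}$ vectors $z_1,\dots,z_N$ at pairwise distance at least $2s-1$. Give $v\in V$ the mark $\ell$ if $\operatorname{dist}(v,z_\ell)<s$. Each vector receives at most one mark.

Every member of $V[\ell]$ is within distance $D-s$ of the complement of $z_\ell$. Predicting that complement shows that $\operatorname{Ldim}^-V\le D-s$.

By Lemma 8, the class $\operatorname{Mask}_s(V)$ has dimension at most $D+7$. For $q\le N-s$, it forces every $q$-query learner to make $D+s=d+\sigma+1$ mistakes. Lemma 17 in Appendix A gives a DR class with the same lower bound and dimension at most $D+9=d$. ∎

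Together with Theorem 7, this determines the base of the exponent.

**Corollary 10 (oracle cost of optimal learning).** $Q(d,d)=2^{d\pm O(\log d)}$. More generally, $Q(d,d+\sigma)=2^{(1\pm o(1))d}$ whenever $0\le\sigma=o(d)$.

### 5.4 Significant inputs do not characterize optimal learning

An input $(S,x)$ with $S$ realizable is *significant* if all optimal learners agree on it. Hasrati and Ben-David (2023, Section 5.2) state that an RER class of finite dimension has a computable optimal learner if and only if these common predictions extend computably to all realizable inputs. Necessity is immediate, but sufficiency fails.

**Proposition 11.** For all large $d$, there is a DR class of dimension $d+2$ whose significant predictions have a total computable extension, but whose optimal learners need $2^{d-O(\log d)}$ queries.

*Proof.* Take $\mathcal H$ from Theorem 9 with $\sigma=2$. Add a new infinite set of instances, on which the old hypotheses are 0. Also add the indicators of all its subsets of size at most $d+2$. The enlarged class is DR.

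Let $A_0$ predict 1 only on instances already seen with label 1. Let $A_1$ follow $A_0$ until an old instance receives label 1, and then follow an optimal learner for $\mathcal H$. It makes at most $d+1$ mistakes on old targets and at most $d+2$ on new ones. The new hypotheses alone have dimension $d+2$, so $A_1$ is optimal.

If $S$ contains no positive old instance, then $A_1(S,x)=A_0(S,x)$. Otherwise, changing $A_1$ at the single input $(S,x)$ adds at most one mistake, and only for old targets, so it preserves optimality.

At every input, therefore, some optimal learner agrees with $A_0$. Thus $A_0$ extends the significant predictions. However, every optimal learner for the enlarged class learns $\mathcal H$ with at most $d+2$ mistakes, and Theorem 9 applies. ∎

## 6 Approximately optimal learning

We now allow $\alpha d$ mistakes. The cost remains exponential for every $\alpha<2$ (Section 6.1) and becomes linear for every $\alpha>2$ (Section 6.2).

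### 6.1 Exponential cost below twice the Littlestone dimension

We alternate masks with phases in which the adversary reveals an arbitrary string of $L$ bits. Suppose that the majority bit of this string occurs $\beta$ times.

Predicting 0 throughout costs at most $\beta$ mistakes. A learner that knows one mark the target lacks will be able to pay only about $L-\beta$. The difference pays for a mask with $s=2\beta-L$. A learner with few queries then suffers $L+s=2\beta$ mistakes, while the dimension grows by only about $\beta$.

Fix integers $m\ge1$ and $n\ge4m^2$, and set
$$L=mn,\qquad N=\lfloor e^{n/(4m^2)}\rfloor.$$
Divide $v\in\{0,1\}^L$ into *chunks* $v^1,\dots,v^n$ of $m$ bits each. Let $\beta(v)$ be the larger of its number of zeros and its number of ones.

A *chunk predictor* $P$ maps each sequence of fewer than $n$ chunks to one bit, which serves as its guess for every bit of the next chunk. Its error on $v$ is
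$$\operatorname{err}_P(v)=\big|\{(j,t):v^j_t\ne P(v^1,\dots,v^{j-1})\}\big|.$$
Call $P$ *bad* for $v$ if $\operatorname{err}_P(v)>L-\beta(v)+n$.

**Lemma 12 (predictors that rarely fail together).** There are chunk predictors $P_1,\dots,P_N$ such that at most $4m^3$ of them are bad for any one string $v$.

*Proof.* With two experts and $n$ rounds of losses in $[0,1]$, exponential weights has regret at most $\sqrt{(n/2)\ln2}\le\sqrt n$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply it to the constant experts 0 and 1, with loss equal to the fraction of the chunk guessed incorrectly. It assigns to each prefix $\pi$ a probability of guessing 1. Draw the bits $P(\pi)$ independently with these probabilities.

For fixed $v$, the error is a sum of $n$ independent variables in $[0,m]$. Its mean is at most
$$L-\beta(v)+m\sqrt n\le L-\beta(v)+n/2.$$
By Hoeffding's inequality, $P$ is bad for $v$ with probability at most $e^{-n/(2m^2)}$.

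Draw $N$ predictors independently. The probability that some $v$ has at least $4m^3$ bad ones is at most
$$2^{mn}\big(Ne^{-n/(2m^2)}\big)^{4m^3}\le2^{mn}e^{-mn}<1.\qquad∎$$

Fix such predictors. Given $c$-marked classes $U_v$ for $v\in\{0,1\}^L$, we define a marked class $\operatorname{Join}\big((U_v)_v\big)$.

Its domain contains an instance $(\pi,t)$ for each sequence $\pi$ of fewer than $n$ chunks and each $t\in[m]$. It also contains a separate copy of the domain of each $U_v$.

A hypothesis is indexed by $v$ and an index $i$ of $U_v$. It equals $v^j_t$ at $((v^1,\dots,v^{j-1}),t)$, equals the $i$th hypothesis of $U_v$ on copy $v$, and is 0 elsewhere. Its marks are those of $i$, together with every $\ell$ for which $P_\ell$ is bad for $v$.

**Lemma 13 (joining).** The class $J=\operatorname{Join}\big((U_v)_v\big)$ is $(c+4m^3)$-marked, and:

1. $M_q(J)\ge L+\min_vM_q(U_v)$;
2. $\operatorname{Ldim}^-J\le\max_v\{L-\beta(v)+\operatorname{Ldim}^-U_v\}+2n+1$;
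3. $\operatorname{Ldim}J\le\max_v\{\beta(v)+\operatorname{Ldim}U_v\}+n+1$.

*Proof.* Lemma 12 bounds the number of marks. For part 1, the adversary builds $v$ chunk by chunk, contradicting all $L$ predictions. All of $U_v$ then remains available on copy $v$.

For parts 2 and 3, we turn a chunk predictor $P$ into a learner that works for any order of instances. On $(\pi,t)$, predict 0 until some instance with the same $\pi$ has received label 1, and predict $P(\pi)$ afterwards. No mistakes occur for sequences $\pi$ that are not prefixes of the target string $v$. Each of the $n$ prefixes costs at most one mistake beyond those counted in $\operatorname{err}_P(v)$.

On the copies, predict 0 until a mistake reveals $v$. Then run an optimal learner on copy $v$ for a subclass $U\subseteq U_v$ known to contain the target. The total is at most
$$\operatorname{err}_P(v)+n+1+\operatorname{Ldim}U.$$
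To learn $J[\ell]$, take $P=P_\ell$ and $U=U_v[\ell]$. To learn $J$, take $P\equiv0$ and $U=U_v$. ∎

**Theorem 14.** For every $1\le\alpha<2$ there is $\kappa>0$ such that, for all large $d$, some DR class $\mathcal H$ satisfies
$$\operatorname{Ldim}\mathcal H\le d\qquad\text{and}\qquad M_q(\mathcal H)>\alpha d\quad\text{for all }q\le2^{\kappa d}.$$
Consequently, $Q(d,\alpha d)=2^{\Theta(d)}$.

*Proof.* Define marked classes $V_k$ for integers $-2L<k\le mL$. For $k\le0$, let $V_k$ be a singleton without marks. For $k>0$, let
$$V_k=\operatorname{Join}\big((U_v)_v\big),\qquad U_v=\operatorname{Mask}_{2\beta(v)-L}\big(V_{k-2\beta(v)}\big).$$
This is well defined because $L\le2\beta(v)\le2L$.

Put $j(k)=\max\{0,\lceil k/L\rceil\}$. Each hypothesis of $V_k$ has at most $4m^3j(k)$ marks, so all these classes are $c$-marked with $c=4m^4$. Let $\Delta=2n+5c+3$. We prove by induction that, for $0\le q\le N-L$,
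$$M_q(V_k)\ge k,\qquad \operatorname{Ldim}^-V_k\le\frac k2+L+\Delta j(k),\qquad \operatorname{Ldim}V_k\le\frac k2+2L+\Delta j(k).\tag{2}$$

These inequalities hold for $-2L<k\le0$. Let $k>0$, fix $v$, and write
$$\beta=\beta(v),\qquad r=\frac k2-\beta+L+\Delta\,(j(k)-1).$$
By induction, $\operatorname{Ldim}^-V_{k-2\beta}\le r$ and $\operatorname{Ldim}V_{k-2\beta}\le r+L$. Since $2\beta-L\le L$, Lemma 8 gives
$$M_q(U_v)\ge k-L,\qquad \operatorname{Ldim}^-U_v\le r+2\beta-L+3c+1,\qquad \operatorname{Ldim}U_v\le r+L+5c+2.$$

Part 1 of Lemma 13 now gives $M_q(V_k)\ge k$. In parts 2 and 3, the contributions of $v$ are at most
$$(r+\beta)+2n+3c+2\qquad\text{and}\qquad(r+\beta)+L+n+5c+3,$$
respectively. As $r+\beta=k/2+L+\Delta(j(k)-1)$, this proves (2).

Take $k=mL$ and suppose that $n\ge5c+5$. By (2) and Lemma 17, there is a DR class $\mathcal H$ with $M_q(\mathcal H)\ge mL$ for all $q\le N-L$, and
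$$\operatorname{Ldim}\mathcal H\le\frac{mL}2+2L+m(2n+5c+3)+2\le\Big(\frac m2+5\Big)L.$$

Given $\alpha<2$, fix $m$ with $m>\alpha(m/2+5)$, and put $n=\lfloor d/(m(m/2+5))\rfloor$. For large $d$ we have $\operatorname{Ldim}\mathcal H\le d$, $mL>\alpha d$ and $N-L=2^{\Omega(d)}$. The matching upper bound on $Q$ follows from Theorem 7. ∎

### 6.2 Linear cost above twice the Littlestone dimension

The next learner uses the test of Section 3 only on instances that split the version space into two substantial parts. Size is measured by a discounted version of the tree shatter function (see Bhaskar, 2021). The treatment of lopsided splits is in the spirit of the margin bounds of Hanneke et al. (2021).

**Theorem 15.** For every rational $0<\delta<1/6$, every RER class of dimension at most $d$, where $d\ge1$, has a learner that makes $O\big(d\,\delta^{-1}\log(1/\delta)\big)$ queries to $K$ and at most
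$$d+d\,\frac{\log(1/\delta)}{\log(1/(6\delta))}$$
mistakes. In particular, $Q(d,\alpha d)=O(d)$ for every fixed $\alpha>2$.

*Proof.* Give a leaf at depth $t$ of a finite binary decision tree the weight $(1+\delta)^{-t}$. Let $\mu(V)$ be the supremum, over such trees, of the total weight of the leaves whose paths are $V$-realizable. For nonempty $V$,
$$1\le\mu(V)\le\delta^{-\operatorname{Ldim}V},\qquad \mu(V)\le\mu(V^{(x,0)})+\mu(V^{(x,1)})\le(1+\delta)\mu(V).\tag{3}$$

The first inequality comes from the one-leaf tree. The second follows by induction on the tree, using (1) and the identity $(\delta^{-k}+\delta^{-(k-1)})/(1+\delta)=\delta^{-k}$. The third holds because each realizable leaf is realized on at least one side of $x$. For the fourth, join two trees under a root labeled $x$. Moreover, $\mu(\mathcal H_S)$ can be computably approximated from below, uniformly in $S$.

The learner keeps $V=\mathcal H_{S'}$ for a subsequence $S'$ of the history, and an integer $k\ge\operatorname{Ldim}V$, initially $d$. It also keeps the integer power $u$ of $1+\delta$ satisfying
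$$u<\mu(V)\le(1+\delta)u.$$

On receiving $x$, it finds rationals $0\le z_y\le\mu(V^{(x,y)})$ with $z_0+z_1>u$. They exist by (3), and the search uses no queries. Choose $r$ with $z_r\ge z_{1-r}$.

*Lopsided rounds: $z_{1-r}\le4\delta u$.* Predict $r$, and restrict $V$ to the new example only after a mistake. Since $u\ge(1-\delta)\mu(V)$,
$$\mu(V^{(x,1-r)})\le(1+\delta)\mu(V)-z_r\le(1+\delta)\mu(V)-u+z_{1-r}\le6\delta\,\mu(V).$$
By (3), these rounds contain at most $d\log(1/\delta)/\log(1/(6\delta))$ mistakes.

*Balanced rounds: $z_{1-r}>4\delta u$.* Use the test at level $k$, and lower $k$ by one if it errs. These rounds contain at most $d$ mistakes. Restrict $V$ to the new example whether or not there was a mistake. Both $z_0$ and $z_1$ exceed $2\delta\mu(V)$, so (3) gives $\mu(V^{(x,y)})\le(1-\delta)\mu(V)$ for either label. There are therefore at most $d\,\delta^{-1}\ln(1/\delta)$ balanced rounds.

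It remains to maintain $u$. Initially and after each restriction, ask whether $\mu(V)>u$, dividing $u$ by $1+\delta$ until the answer is yes. Start from the least power of $1+\delta$ exceeding $\delta^{-d}$. There is one yes initially and one per restriction, and there are $O(d\,\delta^{-1}\log(1/\delta))$ answers no in total. ∎

A linear number of queries is also necessary. The proof combines enumeration of oracle answers with the counting adversary of Kozachinskiy and Steifer (2024, Proposition 3).

**Proposition 16.** If $d\ge2$ and $q,M\ge0$ are integers with $2^q(M+1)\le2^{d-1}$, then some DR class of dimension at most $d$ has $M_q>M$. Hence $Q(d,\alpha d)=\Theta(d)$ for every fixed $\alpha>2$.

*Proof.* For each machine index $a$, start with the one-example sample $S=(((a,0),1))$ and repeat the following steps.

1. Enumerate the hypothesis supported on the positive instances of $S$ and on a private instance recording $a$ and the current computation time.
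2. Let $x=(a,|S|)$. Search for $\omega\in\{0,1\}^q$, selected at most $M$ times so far, such that $A_{a,\omega}$ converges on $(S,x)$.
3. Select $\omega$, and append $x$ to $S$ with the label opposite to its prediction.

The resulting class is DR. There are at most $2^q(M+1)$ selections for each $a$, so fewer than $2^d$ hypotheses belong to $a$. They have dimension at most $d-1$. Predicting 0 until a mistake reveals $a$ shows that the whole class has dimension at most $d$.

For each $a$, the process eventually reaches a realizable $S$ at which the search never ends. Suppose that machine $a$, with some oracle, were a $q$-query learner with mistake bound at most $M$. Some $\omega$ would reproduce its run on $S$ followed by $x$. Each earlier selection of $\omega$ was a mistake in that run, so there were at most $M$ of them. The search would then succeed, a contradiction.

The last assertion follows by taking $M=\lfloor\alpha d\rfloor$ and applying Theorem 15. ∎

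## 7 Conclusion and Future Work

The uncomputability of optimal online learning persists against exponentially many queries to an arbitrary oracle, and against mistake bounds of $\alpha d$ for every $\alpha<2$. Both limits are tight: $O(d^22^d)$ queries restore optimality, and $O(d)$ queries suffice for every $\alpha>2$. Anytime optimality is qualitatively more expensive, since its cost can grow with the length of the run.

Our bounds leave two questions open. The first is the polynomial factor in $Q(d,d)$. The second is the order of $Q(d,2d)$, at the threshold itself.

## Appendix A. Passing to the DR setting

**Lemma 17.** Fix $q$. Let $V$ be built from finite classes by finitely many applications of Mask and Join. Let $k$ be the lower bound on $M_q(V)$ obtained from part 1 of Lemmas 8 and 13, starting from shattered trees of the finite classes. Then some DR class $\mathcal H$ satisfies $M_q(\mathcal H)\ge k$ and $\operatorname{Ldim}\mathcal H\le\operatorname{Ldim}V+2$.

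*Proof.* Chaining the proofs of those parts gives a single adversary, whose number of rounds is bounded independently of the learner. Let it play against machine $a$ on a separate copy $\{(a,x)\}$ of the domain of $V$.

Its next instance is determined by the history and the earlier predictions, except that in a block it needs an index of the function $g$. By the $s$-$m$-$n$ theorem, such an index is a total computable function of $a$, the history, the predictions, and the at most $q$ oracle answers received so far. Computing the index does not require running machine $a$.

In each round there are finitely many possibilities for the prediction, the label and the answers. By going through all of them, we compute from $a$ a finite set $X_a$ containing every $x$ that the adversary can use, whatever the oracle.

Write $V=(h_i)_{i\in\mathbb N}$ and take new instances $p_{a,i}$. Let $\mathcal H$ consist of the hypotheses with supports
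$$\{p_{a,i}\}\cup\{(a,x):x\in X_a,\ h_i(x)=1\},\qquad a,i\in\mathbb N.$$
The instance $p_{a,i}$ computably determines the rest of the support, so $\mathcal H$ is DR.

Suppose that machine $a$, with some oracle, is a $q$-query learner for $\mathcal H$. The values on $\{a\}\times X_a$ are those of $V$, so every history produced by the adversary is $\mathcal H$-realizable. The learner must then halt on every next instance, so each function $g$ is total. The adversary therefore forces $k$ mistakes as before.

Finally, consider the learner that predicts 0 until a mistake reveals $a$. It then runs an optimal learner for $V$ on $\{a\}\times X_a$ and predicts 0 elsewhere. A mistake on some $p_{a,i}$ identifies the target, which the learner follows from then on. It makes at most $\operatorname{Ldim}V+2$ mistakes. ∎
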